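\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{ex}{Example}
\newcommand{\var}{\operatorname{var}}
\newcommand{\toP}{\stackrel{P}{\longrightarrow}}
\newcommand{\tod}{\stackrel{d}{\longrightarrow}}

\title{An Elementary Proof of the Limit Theorem for the Prediction Accuracy
Measures $R^2$ and $L^2$ with Right-Censored Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof that the prediction accuracy
measures $R^2$ and $L^2$ of Li and Wang are consistent and asymptotically
normal under right censoring. The Kaplan--Meier weight of a subject can be
read off a curve computed from the other subjects alone. Two binomial moments
bound the mean squared error of that curve, and this one bound yields both
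limit theorems. No large-sample theory of the Kaplan--Meier estimator is
assumed. Ties, unbounded event times, unbounded weights and misspecified
models are all allowed. We state explicitly the regularity conditions that the
original theorem leaves open, and show by examples that neither of the two
extra conditions for normality can be deleted.
\end{abstract}

\noindent{\it Keywords:} Censoring; Coefficient of determination; Inverse
probability weighting; Kaplan--Meier integral; Leave-one-out.

\section{Introduction}

In this paper we prove by elementary means the main theorem of Li and Wang
(2016, Theorem 3.1), which describes the large-sample behavior of two
prediction accuracy measures for right-censored data. The theorem justifies
using the measures as estimates of their population values and attaching
normal confidence intervals to them.

For a least squares linear fit, the coefficient of determination alone
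summarizes predictive power. For a general prediction function, Li and Wang
regress the response on the prediction and report two numbers. The first,
$R^2$, is the share of the variance that this linear correction explains. The
second, $L^2$, is the ratio of the mean squared errors after and before the
correction. Under censoring, every average is taken over the observed events,
weighted by the inverse of the Kaplan--Meier estimate of the censoring
survival function. Zhuang et al.\ (2025) extend the measures to competing
risks and refer back to this theorem for their proofs.

Both measures are smooth functions of weighted moments, so the difficulty lies
in the weights, which are dependent and may be unbounded. The argument of Li
and Wang (2016) is brief but incomplete. It computes expectations with the
true censoring distribution and then substitutes the estimate without bounding
the error. For normality it refers to the uncensored case, where a remainder
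is bounded by $o_p(1)\,n^{-1/2}\sum_i|Y_i|$, which need not tend to zero. Our
statements and comments concern that version; we have not been able to consult
the proofs accompanying the journal version (Li and Wang, 2019).

A complete proof can be assembled from the theory of Kaplan--Meier integrals,
of which the weighted averages are instances (Satten and Datta, 2001). Their
strong law was proved with reverse supermartingales by Stute and Wang (1993),
and with covariates by Stute (1993). Their central limit theorem was proved by
Stute (1995, 1996) through $U$-statistic approximations. The work closest to
ours is Akritas (2000), who obtained the central limit theorem under weaker
conditions from the counting process methods of Gill (1983) and the
inequalities of Efron and Johnstone (1990). Fern\'andez and Rivera (2020)
review these approaches.

Our first goal is to replace all of this theory by one finite-sample
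inequality, Lemma~\ref{lem1} below. The law of large numbers follows from it
in one line. The central limit theorem follows because the error from
estimating the weights is, apart from one boundary term, exactly a sum of
uncorrelated variables whose variance the inequality controls. The proof needs
no uniform consistency or weak convergence of the Kaplan--Meier estimator, no
maximal inequality, no stochastic calculus and no $U$-statistics. Our second
goal is to say which regularity conditions suffice, without the usual
simplifying assumptions of continuous distributions or bounded weights.

Section 2 recalls the measures and writes them as a function of six moments.
Section 3 states two lemmas and the theorem. Section 4 gives two examples
about the conditions, and Section 5 discusses the method and its sources. All
results of Section 3 are proved in the Appendix.

\section{Prediction Summary Measures}

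Let $Y$ be a real response and $X$ a covariate vector. Write
$\hat m=m_{\hat\theta}$ for a prediction function fitted from a possibly
misspecified model, and $m=m_{\theta^*}$ for its nonrandom limit. The model
enters only through these two functions.

\subsection{Population Measures}

Let $m^{(c)}(X)$ be the least squares approximation of $Y$ by an affine
function of $m(X)$. The population measures are
\[
\rho^2=\frac{E\{m^{(c)}(X)-EY\}^2}{\var(Y)},\qquad
\lambda^2=\frac{E\{Y-m^{(c)}(X)\}^2}{E\{Y-m(X)\}^2}.
\]
As the original definitions require, we assume throughout that $\var(Y)$,
$\var\{m(X)\}$ and $E\{Y-m(X)\}^2$ are finite and positive.

Put $g(y,u)=(1,y,u,y^2,yu,u^2)^T$. Consider a finite measure $Q$ on the
$(y,u)$-plane with moment vector $z=\int g\,dQ$. After normalizing $Q$, let
$\sigma_{11},\sigma_{22},\sigma_{12}$ be the variances and covariance of $y$
and $u$, and let $\sigma_0$ be the mean of $(y-u)^2$. These are rational
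functions of $z$, and hence so is
\[
\Phi(z)=\left(\frac{\sigma_{12}^2}{\sigma_{11}\sigma_{22}},\;
\frac{\sigma_{11}-\sigma_{12}^2/\sigma_{22}}{\sigma_0}\right)^T .
\]
The least squares line of $y$ on $u$ has slope $\sigma_{12}/\sigma_{22}$. Its
fitted values have variance $\sigma_{12}^2/\sigma_{22}$, and its residuals
have mean square $\sigma_{11}-\sigma_{12}^2/\sigma_{22}$. Thus, writing
$Pf=Ef(Y,X)$ and $g_m(y,x)=g(y,m(x))$,
\begin{equation}\label{pop}
(\rho^2,\lambda^2)^T=\Phi(Pg_m),
\end{equation}
and $\Phi$ is smooth near $Pg_m$.

\subsection{Sample Measures}

Let $C\in(-\infty,\infty]$ be a censoring time, $T=\min(Y,C)$ and
$\delta=I(Y\le C)$. We observe independent copies $O_i=(T_i,\delta_i,X_i)$,
$i=1,\dots,n$, of $O=(T,\delta,X)$. Let $N(s)$ be the number of subjects with
$T_j>s$, and $d(s)$ the number censored at $s$. The Kaplan--Meier (1958)
estimate of $G(t)=\Pr(C>t)$ is the product over observed censoring times
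\begin{equation}\label{km}
\hat G(t)=\prod_{s\le t}\frac{N(s)}{N(s)+d(s)}.
\end{equation}
Here events precede censorings at a tie, in agreement with the definition of
$\delta$. Let $w_i$ be proportional to $\delta_i/\hat G(T_i-)$ with
$\sum_iw_i=1$, let $\bar T=\sum_iw_iT_i$, and let $\hat m^{(c)}(X_i)$ be the
fitted values of the $w$-weighted linear regression of $T_i$ on
$\hat m(X_i)$. The sample measures are
\begin{equation}\label{def}
R^2=\frac{\sum_iw_i\{\hat m^{(c)}(X_i)-\bar T\}^2}{\sum_iw_i(T_i-\bar T)^2},
\qquad
L^2=\frac{\sum_iw_i\{T_i-\hat m^{(c)}(X_i)\}^2}{\sum_iw_i\{T_i-\hat m(X_i)\}^2},
\end{equation}
with arbitrary values when they are undefined. The calculation that gave
(\ref{pop}) now gives
\begin{equation}\label{sam}
(R^2,L^2)^T=\Phi(\hat Pg_{\hat m}),\qquad\text{where}\quad
\hat Pf=\frac1n\sum_{i=1}^n\frac{\delta_if(T_i,X_i)}{\hat G(T_i-)}.
\end{equation}

\section{Asymptotic Properties for Right-Censored Data}

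Write $\Delta=\hat m-m$ and $\|\Delta\|=\sup_x|\Delta(x)|$. Let
$h(y,x)=(0,0,1,0,y,2m(x))^T$, the derivative of $g(y,u)$ in $u$ at $u=m(x)$.
Consistency uses the first two of the following conditions, and normality uses
all four.
\begin{enumerate}
\item[(C1)] $C$ is independent of $(Y,X)$, and $G(Y-)>0$ almost surely.
\item[(C2)] $\|\Delta\|\toP0$.
\item[(C3)] $E[\{1+Y^4+m(X)^4\}/G(Y-)]<\infty$.
\item[(C4)] $\sqrt n\Delta$ is asymptotically tight: for each $\epsilon>0$
there are finitely many bounded measurable functions $k_j$ with
$\limsup_n\Pr(\min_j\|\sqrt n\Delta-k_j\|>\epsilon)\le\epsilon$. Moreover,
$P(h\Delta)=n^{-1}\sum_i\xi(O_i)+o_p(n^{-1/2})$ for some $\xi(O)$ with mean
zero and finite variance. In $P(h\Delta)$ the function $\Delta$ is held fixed.
\end{enumerate}

Let $S(t)=\Pr(Y>t)$ and $\tau=\sup\{t:S(t)>0\}\le\infty$. Under (C1), the
function $H(t)=\Pr(T>t)=S(t)G(t)$ is positive for $t<\tau$. Almost surely,
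$H(T-)\ge H(Y-)>0$ and every censored time is less than $\tau$.

Let $\hat G_i$ be the estimate (\ref{km}) computed with $T_i$ replaced by
$+\infty$, so that subject $i$ is always at risk. Then
\begin{equation}\label{loo}
\hat G_i\text{ depends only on the other subjects},\qquad
\hat G_i=\hat G\text{ on }(-\infty,T_i).
\end{equation}
Also $\hat G_i\ge1/n$, by telescoping, since $N(s)+d(s)\le N(s-)$ and the
modified risk set is never empty. Our basic inequality is the following.

\begin{lem}\label{lem1}
Assume (C1). For all $n$ and all $t<\tau$,
\[
E\left\{\frac{G(t)}{\hat G_i(t)}-1\right\}^2\le
e_n(t):=8\min\left\{1,\frac1{nH(t)}\right\}.
\]
The same holds with $t-$ in place of $t$ whenever $H(t-)>0$.
\end{lem}

The next lemma turns this bound into limit theorems for $\hat P$. For an
integrable $f=f(Y,X)$ and $t<\tau$, define
\[
q(t)=E(f\mid Y>t),\qquad U=\delta f+(1-\delta)q(T),\qquad
D(t)=I(T>t)\{U-q(t)\},
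\]
and set $D(t)=0$ for $t\ge\tau$. Thus $U$ imputes $f$ for a censored subject,
and $D(t)$ centers $U$ among the subjects at risk after $t$. Finally, let
\[
\psi_f(O)=U-Pf+\int D\,d(1/G).
\]
Stieltjes integrals of this kind are taken over $(-\infty,\tau)$. This one
converges absolutely almost surely, because $|q|\le P|f|/S(T-)$ and
$1/G\le1/G(T-)$ on $(-\infty,T)$.

\begin{lem}\label{lem2}
Assume (C1).
\begin{enumerate}
\item[(a)] (Law of large numbers). If $P|f|<\infty$, then $\hat Pf\toP Pf$.
\item[(b)] (Linearization). If $E\{f^2/G(Y-)\}<\infty$, then $\psi_f(O)$ has
mean zero and finite variance, and
\[
\hat Pf-Pf=\frac1n\sum_{i=1}^n\psi_f(O_i)+o_p(n^{-1/2}).
\]
\end{enumerate}
\end{lem}

The theorem of Li and Wang follows by applying Lemma~\ref{lem2}
coordinatewise in (\ref{sam}).

\begin{theo}\label{main}
\begin{enumerate}
\item[(a)] (Uncensored data). If no observation is censored, then (\ref{def})
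gives the complete-data measures, that is, the same formulas with $T_i=Y_i$
and $w_i=1/n$.
\item[(b)] (Consistency). Under (C1) and (C2), $R^2\toP\rho^2$ and
$L^2\toP\lambda^2$.
\item[(c)] (Asymptotic normality). Under (C1)--(C4),
\[
\sqrt n\,(R^2-\rho^2,\;L^2-\lambda^2)^T\tod N(0,V),\qquad
V=\var\big[\Phi'(Pg_m)\{\psi_{g_m}(O)+\xi(O)\}\big].
\]
In particular, the marginal limits are $N(0,v_\rho^2)$ and $N(0,v_\lambda^2)$,
where $v_\rho^2,v_\lambda^2\ge0$ are the diagonal entries of $V$.
\end{enumerate}
\end{theo}

\begin{remark}{\rm (Conditions for consistency).
The independence in (C1) and the convergence in (C2) are Li and Wang's own
assumptions. The only addition is the identifiability condition $G(Y-)>0$. If
it fails, part of the distribution of $Y$ lies beyond all censoring times.
Moving that part to the right changes the moments of $Y$ but not the
distribution of the data. We do not need $m$ to be bounded.}
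\end{remark}

\begin{remark}{\rm (Conditions for normality).
Condition (C3) is the moment condition of Akritas (2000) for the six
coordinates of $g_m$. It allows unbounded weights. For instance, it holds for
bounded $m$ in Li and Wang's second simulation, where $C$ is exponential and
$Y$ is conditionally Weibull with shape greater than one and bounded scale.

Condition (C4) concerns only the fitted model and is trivial for a fixed
prediction function. It holds, with $\xi=P(hK^T)\zeta$, if
\[
\Delta(x)=K(x)^T\frac1n\sum_i\zeta(O_i)+o_p(n^{-1/2})
\quad\text{uniformly in }x,
\]
where $K$ is bounded and $\zeta(O)$ is a centered square integrable vector.
This covers any asymptotically linear finite dimensional $\hat\theta$ when
$\theta\mapsto m_\theta$ is differentiable in the supremum norm. As we recall
it, the journal version assumes an expansion of this kind, and we claim no
novelty for it. Condition (C4) does not require $\theta$ to be finite
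dimensional.}
\end{remark}

\begin{remark}{\rm (Complete data).
Taking $C=\infty$ gives Theorem 2.2(a) of Li and Wang (2016), and gives their
Theorem 2.2(b) under (C3) and (C4). Unlike their Theorem 3.1(c), Theorem
2.2(b) is printed without a regularity proviso. Example~\ref{ex1} shows that
it needs one.}
\end{remark}

\section{Examples}

\begin{ex}\label{ex1}{\rm (Condition (C4) cannot be deleted).
Let $X$ be uniform on the covariate space $\{-1,0,1\}$, let $Y=X+X^2$, and let
there be no censoring. Take $m_\theta(x)=x+\theta x^2$, $\theta^*=0$ and
$\hat\theta=n^{-1/4}$. Then (C1)--(C3) hold and $m$ is bounded. The squared
correlation of $Y$ and $m_\theta(X)$ is
\[
\frac{(3+\theta)^2}{4(3+\theta^2)}=\frac34+\frac\theta2+O(\theta^2).
\]
The three sample frequencies equal $1/3+O_p(n^{-1/2})$, so
$R^2=3/4+n^{-1/4}/2+O_p(n^{-1/2})$. Hence $\sqrt n(R^2-\rho^2)\toP\infty$.}
\end{ex}

\begin{ex}{\rm (Ordinary moments cannot replace (C3)).
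Let $X=Y$ with $\Pr(Y=k)=2^{-k}$ for $k\ge1$, and let
$\hat m(x)=m(x)=I(x=1)$. Then $Y$ has all moments and $\rho^2=1/2$. Given
$Y\le k$, the squared correlation of $Y$ and $m(X)$ is, with $b=2^{-k}$,
\[
\rho_k^2=\frac{\{1-(k+1)b\}^2}{(1-2b)\{2(1-b)^2-k^2b\}}
=\frac12+\frac{k^2b}4\{1+o(1)\}.
\]
So $\rho_k^2\ne1/2$ for all $k$ from some $k_0$ on. We construct an
integer-valued $C$, independent of $Y$, by choosing $\gamma_k=\Pr(C\ge k)>0$
recursively, with $\gamma_k=1$ for $k\le k_0$.

Let $R_k^2$ be the statistic obtained by giving weight zero to events after
time $k$. Its distribution involves only $\gamma_1,\dots,\gamma_k$, and
$R_k^2\toP\rho_k^2$ by Lemma~\ref{lem2}(a) with $f=g_mI(Y\le k)$. Choose a
sample size $n_k\ge k$ at which $\sqrt{n_k}\,|R_k^2-1/2|>k$ with probability
at least $1-1/k$, and put $\gamma_{k+1}=\gamma_k/(kn_k)$. At that sample size,
with probability at least $1-1/k$ no $C_i$ exceeds $k$, and then $R^2=R_k^2$.
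Thus $\sqrt n(R^2-\rho^2)$ is not even tight, although (C1), (C2) and (C4)
hold.}
\end{ex}

\section{Discussion}

We have derived the limit theorem for $R^2$ and $L^2$ from the classical limit
theorems for independent observations. Property (\ref{loo}) does the work
usually given to counting process martingales. Lemma~\ref{lem1} holds up to
the end of the support, so dominated convergence replaces the usual uniform
bounds on the tail of the Kaplan--Meier estimator.

The conclusions of Lemma~\ref{lem2} are essentially those of Stute and Wang,
Stute and Akritas, whose law of large numbers even holds almost surely. Our
contribution is the route to them through Lemma~\ref{lem1}, which we have not
seen elsewhere. Several ingredients are borrowed. Adding one subject to the
risk sets of the censoring estimate goes back at least to Koul, Susarla and
Van Ryzin (1981). The negative binomial moments are classical (Chao and
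Strawderman, 1972). The imputation $U$ is that of Buckley and James (1979).
Identity (\ref{id}) below is a form of Efron's (1967) redistribution to the
right and is related to the augmented weighting identities of Robins and
Rotnitzky (1992). Formula (\ref{iso}) is an elementary case of the martingale
isometry, and our treatment of the largest observation follows ideas of Gill
(1983) and Ying (1989).

Like the original theorem, ours concerns censoring that is independent of the
covariates. We have not treated the covariate-dependent weights that Li and
Wang suggest in a remark.

\section*{References}
\begingroup\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}
\setlength{\itemsep}{0pt}}
\item Akritas, M. G. (2000). The central limit theorem under censoring.
{\it Bernoulli} 6, 1109--1120.
\item Buckley, J. and James, I. (1979). Linear regression with censored data.
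{\it Biometrika} 66, 429--436.
\item Chao, M. T. and Strawderman, W. E. (1972). Negative moments of positive
random variables. {\it J. Amer. Statist. Assoc.} 67, 429--431.
\item Efron, B. (1967). The two sample problem with censored data.
{\it Proc. Fifth Berkeley Symp.} 4, 831--853.
\item Efron, B. and Johnstone, I. M. (1990). Fisher's information in terms of
the hazard rate. {\it Ann. Statist.} 18, 38--62.
\item Fern\'andez, T. and Rivera, N. (2020). Kaplan--Meier V- and
U-statistics. arXiv:1810.04806.
\item Gill, R. D. (1983). Large sample behaviour of the product-limit
estimator on the whole line. {\it Ann. Statist.} 11, 49--58.
\item Kaplan, E. L. and Meier, P. (1958). Nonparametric estimation from
incomplete observations. {\it J. Amer. Statist. Assoc.} 53, 457--481.
\item Koul, H., Susarla, V. and Van Ryzin, J. (1981). Regression analysis with
randomly right-censored data. {\it Ann. Statist.} 9, 1276--1288.
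\item Li, G. and Wang, X. (2016). Prediction accuracy measures for a nonlinear
model and for right-censored time-to-event data. arXiv:1611.03063.
\item Li, G. and Wang, X. (2019). Same title. {\it J. Amer. Statist. Assoc.}
114, 1815--1825.
\item Robins, J. M. and Rotnitzky, A. (1992). Recovery of information and
adjustment for dependent censoring using surrogate markers. In {\it AIDS
Epidemiology: Methodological Issues}, 297--331. Birkh\"auser.
\item Satten, G. A. and Datta, S. (2001). The Kaplan--Meier estimator as an
inverse-probability-of-censoring weighted average. {\it Amer. Statist.} 55,
207--210.
\item Stute, W. (1993). Consistent estimation under random censorship when
covariables are present. {\it J. Multivariate Anal.} 45, 89--103.
\item Stute, W. (1995). The central limit theorem under random censorship.
{\it Ann. Statist.} 23, 422--439.
\item Stute, W. (1996). Distributional convergence under random censorship
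when covariables are present. {\it Scand. J. Statist.} 23, 461--471.
\item Stute, W. and Wang, J.-L. (1993). The strong law under random
censorship. {\it Ann. Statist.} 21, 1591--1607.
\item Ying, Z. (1989). A note on the asymptotic properties of the
product-limit estimator on the whole line. {\it Statist. Probab. Lett.} 7,
311--314.
\item Zhuang, Z., Su, W., Kawaguchi, E. and Li, G. (2025). Time-dependent
pseudo $R^2$ for assessing predictive performance in competing risks data.
arXiv:2507.15040.
\end{list}
\endgroup

\appendix
\numberwithin{equation}{section}
\section{Appendix: Proofs}

\noindent PROOF OF LEMMA \ref{lem1}.
Condition on the $Y_j$, $j\ne i$. Their distinct values $y_1<\dots<y_k$ not
exceeding $t$ cut $(-\infty,t]$ into the intervals
$(-\infty,y_1),[y_1,y_2),\dots,[y_k,t]$, a single interval if $k=0$. Go
through them from left to right, counting subject $i$ as always at risk.

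For a given interval, let $r$ be the number at risk once the events at its
left end are removed, and let $r'$ be the number of these subjects not
censored in it. The factors of $\hat G_i$ in the interval telescope to $r'/r$.
Given the earlier censorings, $r'-1$ is binomial$(r-1,p)$, where $p$ is the
probability that $C$ passes the interval given that it reaches it. Hence
\[
E(r'-1)=p(r-1),\qquad
E\frac{p^2r(r+1)}{r'(r'+1)}
=\sum_{j=0}^{r-1}\binom{r+1}{j+2}p^{j+2}(1-p)^{r-1-j}\le1.
\]
Start with $Z=1$, and update it to $Z'=Zpr/r'$ across each interval. The two
binomial relations say that, conditionally on the past,
\[
E\Big(\frac{r'-1}{r'}\,\frac1{Z'}\Big)=\frac{r-1}r\,\frac1Z,\qquad
E\Big(\frac{r'}{r'+1}\,Z'^2\Big)\le\frac r{r+1}\,Z^2.
\]
Both quantities start below one. Removing the events between two intervals
lowers $r$ and leaves $Z$ unchanged, so it increases neither. Their final
values therefore have expectation at most one.

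The $p$'s multiply to $G(t)$, so at the end $Z=G(t)/\hat G_i(t)$ and
$r=1+\#\{j\ne i:T_j>t\}$. Put $\alpha=r/(r+1)$ and $\beta=1-1/r$, so that
$E(\alpha Z^2)\le1$ and $E(\beta/Z)\le1$. Since $1/2\le\alpha\le1$,
$0\le\beta\le\alpha$ and $Z\ge2-1/Z$,
\[
\tfrac12(Z-1)^2\le\alpha(Z-1)^2\le\alpha Z^2-2\beta Z+1
\le\alpha Z^2+2\beta/Z-3+4/r.
\]
Thus $E(Z-1)^2\le8E(1/r)$. Unconditionally, $r-1$ is binomial$(n-1,H(t))$, so
\[
E(1/r)=\frac{1-\{1-H(t)\}^n}{nH(t)}\le\min\Big\{1,\frac1{nH(t)}\Big\}.
\]
The bound for left limits follows from Fatou's lemma. $\quad\Box$

\bigskip
\noindent PROOF OF LEMMA \ref{lem2}.
(a) By (\ref{loo}), $\hat G(T_i-)=\hat G_i(T_i-)$. Condition on subject $i$,
apply Lemma~\ref{lem1}, and use $E(\delta\mid Y,X)=G(Y-)$. This gives
\[
E\Big|\hat Pf-\frac1n\sum_i\frac{\delta_if(Y_i,X_i)}{G(Y_i-)}\Big|
\le E\big\{|f|\,e_n(Y-)^{1/2}\big\}\longrightarrow0
\]
by dominated convergence. The average on the left has i.i.d.\ terms with mean
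$Pf$, which proves (a).

\medskip
(b) {\it Step 1: an exact identity.} Let $M=\max_iT_i$. At $s<M$, the jump of
$1/\hat G$ is $d(s)/\{N(s)\hat G(s-)\}$. By (\ref{loo}),
\[
U_i+\int D_i\,d(1/\hat G_i)
=\frac{U_i}{\hat G(T_i-)}-\sum_{s<T_i}\frac{q(s)d(s)}{N(s)\hat G(s-)}.
\]
Sum over $i$. Each $s<M$ occurs $N(s)$ times, so the subtracted terms cancel
the terms $U_i/\hat G(T_i-)$ of the subjects censored before $M$. With
$\pi=d(M)/\{n\hat G(M-)\}$, we are left with
\begin{equation}\label{id}
\frac1n\sum_i\Big\{U_i+\int D_i\,d(1/\hat G_i)\Big\}=\hat Pf+\pi q(M).
\end{equation}
If $\pi>0$ then $M<\tau$; if $\pi=0$, any term with the factor $\pi$ is read
as zero. Writing $A_i=1/\hat G_i-1/G$ and $B_i=\int D_i\,dA_i$, we obtain
\begin{equation}\label{dec}
\hat Pf-Pf=\frac1n\sum_i\psi_f(O_i)+\frac1n\sum_iB_i-\pi q(M).
\end{equation}
We take the three terms in turn.

\medskip
{\it Step 2: moments of $\psi_f$.} Given $C=c$, the variable $U$ is $f$ with
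its values on $\{Y>c\}$ replaced by their mean. On any event containing
$\{Y>c\}$, this preserves the integral and does not increase the integral of
the square. Hence $EU=Pf$, $EU^2\le Pf^2$, and
\[
ED(t)=0,\qquad \kappa(t):=ED(t)^2\le E(U^2;T>t)\le G(t)E(f^2;Y>t).
\]
For $s\le t<\tau$ we have $D(s)D(t)=D(t)^2+\{q(t)-q(s)\}D(t)$, so
$ED(s)D(t)=\kappa(t)$. In particular
$\kappa(s)-\kappa(t)=E\{D(s)-D(t)\}^2\ge0$. As $\kappa$ is also bounded and
right continuous and vanishes at infinity, $\kappa(t)=\nu(t,\infty)$ for a
finite measure $\nu$. Since $\nu[u,\infty)\le E(U^2;T\ge u)$, we have
$H(u-)>0$ for $\nu$-almost all $u$. Using $d(G^{-2})\le2G^{-1}d(1/G)$,
\begin{equation}\label{fin}
\begin{aligned}
\int\frac{\nu(du)}{G(u-)^2}&=\nu(\mathbb R)+\int\kappa\,d(G^{-2})\\
&\le Pf^2+2\int E(f^2;Y>t)\,d(1/G)(t)\le2E\frac{f^2}{G(Y-)}<\infty.
\end{aligned}
\end{equation}

Fix $t_0<\tau$. Let $a$ be a nonrandom right continuous function of bounded
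variation with $a(-\infty)=0$, stopped at $t_0$, that is, held constant from
$t_0$ on. Up to $t_0$ we have $|D|\le|U|+P|f|/S(t_0)$. So Fubini's theorem
gives $E\int D\,da=0$ and
\begin{equation}\label{iso}
E\Big(\int D\,da\Big)^2=\iint\nu\big(\max(s,t),\infty\big)\,da(s)\,da(t)
=\int a(u-)^2\,\nu(du).
\end{equation}
Take $a=1/G-1$, stopped at $t_0$, and let $t_0\uparrow\tau$. By (\ref{fin})
the integrals are bounded in mean square, hence uniformly integrable. Their
limit $\int D\,d(1/G)$ thus has mean zero and finite variance, and so does
$\psi_f(O)$.

\medskip
{\it Step 3: the sum of the $B_i$.} First stop every $A_i$ at $t_0$. Its total
variation is then at most $n+1/G(t_0)$, so Fubini's theorem applies to
\[
B_1B_2=\iint D_1(s)D_2(t)\,dA_1(s)\,dA_2(t).
\]
On the part $s\le t$, the integrand vanishes unless $s<\min(T_1,T_2)$, and
there $A_1=A_2$ by (\ref{loo}). So we may replace $dA_1(s)$ by $dA_2(s)$.
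Subject 2 then appears only in $D_2(t)$, which has mean zero, and this part
has expectation zero. The part $t<s$ is symmetric. Thus $EB_iB_j=0$ for
$i\ne j$.

Next apply (\ref{iso}) to $B_1$, conditionally on the other subjects. By
Lemma~\ref{lem1}, $E\{1/\hat G_1-1/G\}^2\le e_n/G^2$. This bound is
nondecreasing in time, so it also holds for the stopped function. Therefore
\[
\frac1nE\Big(\sum_iB_i\Big)^2=\int EA_1(u-)^2\,\nu(du)
\le\int\frac{e_n(u-)}{G(u-)^2}\,\nu(du).
\]
The last integral does not involve $t_0$. By Fatou's lemma, as
$t_0\uparrow\tau$, it also bounds $n^{-1}E(\sum_iB_i)^2$ without stopping. It
tends to zero by (\ref{fin}) and dominated convergence. Hence
$n^{-1}\sum_iB_i=o_p(n^{-1/2})$.

\medskip
{\it Step 4: the boundary term.} Put $\eta(t)=E\{f^2/G(Y-);Y>t\}$. By Jensen's
inequality, $q(t)^2\le E(f^2;Y>t)/S(t)\le G(t)\eta(t)/S(t)$, so
\[
n\{\pi q(M)\}^2\le\{\pi/S(M)\}^2\cdot nH(M)\cdot\eta(M).
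\]
For the first factor, apply (\ref{id}) to the bounded function $I(Y>t_0)$ in
place of $f$. The left side has mean $S(t_0)$, because $ED_i(t)=0$ and
$\hat G_i$ is independent of subject $i$. The right side is at least
$I(M\le t_0)\,\pi S(t_0)/S(M)$. Dividing by $S(t_0)$ and letting
$t_0\uparrow\tau$ gives $E\{\pi/S(M)\}\le1$. For the second factor,
$E\{nH(M)\}=n\Pr(T_{n+1}>M)\le1$ by symmetry, where $T_{n+1}$ is a further
copy of $T$. For the third,
\[
E\eta(M)=E\Big[\frac{f^2}{G(Y-)}\{1-H(Y-)\}^n\Big]\longrightarrow0
\]
by dominated convergence. The product is therefore $O_p(1)O_p(1)o_p(1)$, so
$\pi q(M)=o_p(n^{-1/2})$. With (\ref{dec}), this proves (b). $\quad\Box$

\bigskip
\noindent PROOF OF THEOREM \ref{main}.
(a) Without censoring the product (\ref{km}) is empty. So $\hat G=1$,
$w_i=1/n$ and $T_i=Y_i$.

\medskip
(b) We have $g_{\hat m}=g_m+h\Delta+(0,\dots,0,\Delta^2)^T$, and
$\hat P1\toP1$ by Lemma~\ref{lem2}(a). Hence
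\begin{equation}\label{plug}
\hat Pg_{\hat m}-Pg_m=(\hat P-P)g_m+\hat P(h\Delta)+O_p(\|\Delta\|^2).
\end{equation}
Since $|\hat P(h\Delta)|\le\|\Delta\|\,\hat P|h|$, all three terms are
$o_p(1)$ by Lemma~\ref{lem2}(a) and (C2). So the measures are defined with
probability tending to one, and (b) follows from (\ref{pop}), (\ref{sam}) and
the continuity of $\Phi$.

\medskip
(c) Take $\epsilon$ and the $k_j$ from (C4). On the event
$\min_j\|\sqrt n\Delta-k_j\|\le\epsilon$,
\[
\sqrt n\,|(\hat P-P)(h\Delta)|
\le\max_j|(\hat P-P)(hk_j)|+\epsilon(\hat P+P)|h|.
\]
The right side tends to $2\epsilon P|h|$ in probability by
Lemma~\ref{lem2}(a). As $\epsilon$ is arbitrary,
$\hat P(h\Delta)=P(h\Delta)+o_p(n^{-1/2})$. Tightness also gives
$\|\Delta\|^2=O_p(n^{-1})$. By (C3), Lemma~\ref{lem2}(b) applies to each
coordinate of $g_m$. So (\ref{plug}) becomes
\[
\sqrt n\,(\hat Pg_{\hat m}-Pg_m)
=\frac1{\sqrt n}\sum_{i=1}^n\{\psi_{g_m}(O_i)+\xi(O_i)\}+o_p(1).
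\]
The central limit theorem for i.i.d.\ vectors and the delta method for $\Phi$
give (c). $\quad\Box$

\end{document}
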